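# Additive Schwarz Methods with Backtracking at a Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a free boundary leaves room for the long steps by which backtracking is meant to accelerate additive Schwarz methods. For the classical obstacle problem, it may leave none. If the free boundary crosses the common overlap and the solution is approached from above, every step longer than the plain one is infeasible at every iteration. Backtracking then reproduces the plain method, and no feasible choice of step sizes ever attains a smaller energy. We also prove that truncating the trial point restores acceleration, without assuming that the contact set is identified. Let $\kappa$ be the Schwarz condition number of the noncontact set. For large $\kappa$, the locked method has convergence factor exactly $1-1/\kappa$, while the truncated method with a suitable adjustment parameter has factor at most $1-(4.59-o(1))/\kappa$.

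## 1. Introduction

We study additive Schwarz methods for the obstacle problem
$$
\min_{u\in K}\Big\{E(u):=\int_\Omega \tfrac12|\nabla u|^2+u\Big\},\qquad K=\{u\in g+H_0^1(\Omega):u\ge0\}. \tag{1.1}
$$
Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $g\in H^1(\Omega)\cap C(\overline\Omega)$ is positive on $\overline\Omega$, and $E=\infty$ outside $K$. The solution $u^*$ splits $\Omega$ into the contact set $\Lambda=\{u^*=0\}$ and the noncontact set $\Omega^+=\{u^*>0\}$.

Schwarz methods for such problems have been analyzed by order arguments [12, 19] and by stable decompositions [2, 14]. For nondegenerate discrete problems, asymptotic rates can also be obtained by showing that a method finds the contact set in finitely many steps and then becomes linear [11].

Park [15] proposed to accelerate additive Schwarz methods by searching the grid $\tau_0\rho^{-j}$ for a step size that passes an energy test. This strategy has since been used in nonlinear multilevel solvers [16]. The estimates in [15] improve on those of the plain method to the extent that the accepted steps exceed $\tau_0$, but the only lower bound proved for these steps is $\tau_0$ itself. Results on the benefit of long steps or line searches for smooth gradient descent, such as [1, 18], do not settle the matter, since a long Schwarz step may leave $K$.

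We therefore ask: *does a moving free boundary admit any step longer than $\tau_0$, and if not, can the acceleration be recovered?*

Theorem 3.3 gives conditions under which no longer step is ever feasible. Hopf's lemma forces each plain step to create new contact in the overlap, and a longer step penetrates the obstacle there. Under these conditions the plain method is optimal, at every iteration, among all feasible step size sequences.

Theorem 5.3 shows that replacing the trial point by its positive part gives an acceleration from every initial guess, with a bound that does not involve the observed step sizes. The contact set need not settle in finitely many steps, so the usual reduction to a linear iteration is unavailable. Instead, we rescale the error and show that the energy lost in the weak limit decays too quickly to affect a slowly converging run. To the best of our knowledge, both theorems are new.

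Several ingredients come from earlier work. Projecting trial points is classical [3], and truncated Newton multigrid methods project their corrections before a line search [9]. The linearization is in the spirit of Mignot [13], and the bookkeeping of lost energy is borrowed from concentration-compactness arguments. Balancing a long step against several short ones is the mechanism of the explicit stiff integrators in [5, 7]. The constant $4.59\ldots$ comes from that stability calculation, and we do not claim it as new.

Section 2 fixes the setting, and section 3 proves locking. Section 4 treats an auxiliary linear iteration, which is used in section 5 to analyze truncation. Section 6 contains concluding remarks.

## 2. Additive Schwarz methods

We write $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$, $\|v\|^2=a(v,v)$, and $v_\pm=\max\{\pm v,0\}$. Functions in $H_0^1(U)$ are extended by zero. We use two standard properties of these spaces: $H_0^1(U)\cap H_0^1(U')=H_0^1(U\cap U')$, and an $H^1$ function lying between $0$ and an element of $H_0^1(U)$ belongs to $H_0^1(U)$.

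Let $\Omega=\Omega_1\cup\dots\cup\Omega_N$, $N\ge2$, where each $\Omega_k$ is a finite union of Lipschitz domains with disjoint closures. Thus $\Omega_k$ may collect all subdomains of one color. We assume that there are Lipschitz functions $\theta_k\ge0$ with $\sum_k\theta_k=1$ and $\theta_k=0$ on $\Omega\setminus\Omega_k$. For $u\in K$, set
$$
S_ku=\operatorname*{arg\,min}_{v\in u+H_0^1(\Omega_k)}E(v),\qquad Su=\frac1N\sum_{k=1}^NS_ku .
$$
The plain method, with $\tau_0=1/N$, is $u^{(n+1)}=Su^{(n)}$. In terms of the normalized step $t=\tau/\tau_0$, the method of [15, Algorithm 2] with exact local solvers reads as follows.

> **Algorithm 1 (backtracking).** Choose $u^{(0)}\in K$ and $\rho\in(0,1)$, and set $t^{(0)}=1$. Given $u=u^{(n)}$, try $t=t^{(n)}/\rho,\ t^{(n)},\ \rho t^{(n)},\dots$ until $v=u+t(Su-u)$ satisfies
> $$E(v)\le(1-t)E(u)+\frac tN\sum_{k=1}^NE(S_ku).\tag{2.1}$$
> Set $u^{(n+1)}=v$ and $t^{(n+1)}=t$.

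By convexity, $t=1$ always passes the test. Hence all steps lie in $\{1,r,r^2,\dots\}$, where $r=1/\rho$. Moreover, $t=1$ is used only after $t=r$ has been rejected.

The functions $u^*$ and $S_ku$ solve $\Delta v=\chi_{\{v>0\}}$ in $\Omega$ and $\Omega_k$, respectively [6, Chapter 5]. By boundary regularity for Poisson's equation [8, Chapter 8], $u^*$ is continuous on $\overline\Omega$, and so is $S_ku$ whenever $u$ is. We also need the following known facts.

**Proposition 2.1.** *Let $U$ be bounded and open, and let $0\le v\in H^1(U)$ satisfy $\Delta v=\chi_{\{v>0\}}$.*

1. *We have $v\in C^{1,1}_{\rm loc}(U)$.*
2. *If $0\le\bar v\in H^1(U)$, $\Delta\bar v\le1$, and $(v-\bar v)_+\in H_0^1(U)$, then $v\le\bar v$.*
3. *If $\{v=0\}$ has positive upper density at $x_0\in U\cap\partial\{v>0\}$, then near $x_0$ the set $\{v>0\}$ is one side of a smooth hypersurface.*

Part 2 follows by testing with $(v-\bar v)_+$. Parts 1 and 3 can be found in [6, Chapter 5]. Part 3 is due to Caffarelli [4] and Kinderlehrer and Nirenberg [10].

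Put $\mathcal E=E-E(u^*)$. For $v\in g+H_0^1(\Omega)$, we have $a(u^*,v-u^*)=-\int_{\Omega^+}(v-u^*)$ and $|\nabla v_+|\le|\nabla v|$. Therefore
$$
\mathcal E(v_+)\le\tfrac12\|v-u^*\|^2+\int_\Lambda v_++\int_{\Omega^+}v_-,\quad\text{with equality if }v\in K. \tag{2.2}
$$
We measure convergence by the factor
$$\Theta=\limsup_{n\to\infty}\mathcal E(u^{(n)})^{1/(2n)}.$$

Choose $C_0\ge1$ such that $\sum_k\|\theta_ke\|^2\le C_0^2\|e\|^2$ on $H_0^1(\Omega)$. Comparing $S_ku$ with $u-C_0^{-2}\theta_k(u-u^*)\in K$ and using (2.2) gives the familiar estimate
$$
\sum_{k=1}^N\big(\mathcal E(u)-\mathcal E(S_ku)\big)\ge C_0^{-2}\mathcal E(u). \tag{2.3}
$$

**Assumption 2.2 (regular free boundary).** The set $\Gamma=\Omega\cap\partial\Omega^+$ is a smooth compact hypersurface, with $\Omega^+$ on one side and $\Lambda$ on the other.

Under this assumption,
$$W:=H_0^1(\Omega^+)=\{z\in H_0^1(\Omega):z=0\text{ a.e. on }\Lambda\}.$$
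Let $P_k$ be the $a$-orthogonal projection of $W$ onto $W_k=H_0^1(\Omega_k\cap\Omega^+)$, and define
$$
T=\frac1N\sum_{k=1}^NP_k,\qquad \mu=\min\operatorname{spec}T,\qquad\kappa=1/\mu .
$$
The spectrum of $T$ lies in $[\mu,1]$. Since $\theta_kz\in W_k$ for $z\in W$, the classical theory [17, Chapter 2] gives $\kappa\le NC_0^2$.

## 3. Locking of backtracking strategies

We call $u\in K\cap C(\overline\Omega)$ a *supersolution* if $\Delta u\le1$. Equivalently, $E(v)\ge E(u)$ for all $v\in K$ with $v\ge u$. A supersolution is *strict* if, for some $c>0$ and every $k$, we have $\Delta u\le1-c$ in $\Omega\setminus\overline{\Omega}_k$.

**Assumption 3.1 (approach from above).**

1. The set $\Omega^+$ is connected and is contained in no $\Omega_k$.
2. The initial guess $u^{(0)}\in K\cap C(\overline\Omega)$ is positive, and $\Delta u^{(0)}\le1-c$ for some $c>0$.
3. Some component $O$ of $\bigcap_k\Omega_k$ meets $\Omega^+$ and contains a ball $B_{2R}$ on which $u^{(0)}\le R^2/(2d)$.

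Such initial guesses exist whenever a regular free boundary meets $\bigcap_k\Omega_k$. For example, take $(1-c)u^*+c\bar g$ with $c$ small, where $\bar g$ is the harmonic function with boundary values $g$.

We first record some order properties. The first sentence of the lemma is classical; cf. [12, 19].

**Lemma 3.2.** *Each $S_k$ preserves order, and if $u$ is a supersolution, then so is $S_ku$, with $u^*\le S_ku\le u$. If $u$ is strict, then so is $u+t(Su-u)$ for $0<t\le1$, and*
$$
Su(y)<u(y)\quad\text{whenever } y\in\Omega\cap\partial\Omega_k\text{ and }u(y)>0. \tag{3.1}
$$

*Proof.* Order preservation and $u^*\le S_ku\le u$ follow from Proposition 2.1(2) and $S_ku^*=u^*$.

Let $v\in K$ with $v\ge S_ku$. Then $\min\{v,u\}$ lies between $S_ku$ and $u$, so it belongs to $u+H_0^1(\Omega_k)$. Hence
$$E(v)+E(u)=E(\min\{v,u\})+E(\max\{v,u\})\ge E(S_ku)+E(u),$$
and $S_ku$ is a supersolution.

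Now let $u$ be strict. In $\Omega\setminus\overline\Omega_k$ we have $S_ku=u$, and thus $\Delta Su\le1-c/N$. This proves that strictness is preserved.

For (3.1), choose $j$ with $y\in\Omega_j$, and suppose that $S_ju(y)=u(y)>0$. In a small ball about $y$, the function $u-S_ju$ is nonnegative and superharmonic. It vanishes at $y$, hence on the whole ball, so $\Delta u=1$ there. This contradicts strictness, because the ball meets $\Omega\setminus\overline\Omega_k$. ∎

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Let $t^{(1)},t^{(2)},\dots$ be any positive numbers for which the iterates*
$$u^{(n+1)}=u^{(n)}+t^{(n+1)}(Su^{(n)}-u^{(n)})$$
*remain in $K$. Then, for every $n\ge1$,*
$$t^{(n)}\le1,\qquad u^{(n)}\ge S^nu^{(0)},\qquad E(u^{(n)})\ge E(S^nu^{(0)}).$$
*In particular, Algorithm 1 coincides with the plain method for every $\rho\in(0,1)$.*

*Proof.* We show by induction that
$$
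\text{there is a point } x\in\Omega \text{ with } Su^{(n)}(x)=0<u^{(n)}(x). \tag{3.2}
$$
By continuity, (3.2) makes every step $t>1$ infeasible. When proving it for $n$, we may therefore assume that all earlier steps are at most $1$. By Lemma 3.2, $u^{(0)}\ge\dots\ge u^{(n)}$ are then strict supersolutions.

*The case $n=0$.* Let $B_R$ be concentric with $B_{2R}$, and let $x\in B_R$. Comparing $S_ku^{(0)}$ with $|\cdot-x|^2/(2d)$ on the ball of radius $R$ about $x$ gives $S_ku^{(0)}(x)=0$. Thus $Su^{(0)}=0<u^{(0)}$ on $B_R$.

*The case $t^{(n)}<1$.* At the point $x$ obtained for $n-1$, we have $u^{(n)}(x)>0$ and $Su^{(n)}(x)\le Su^{(n-1)}(x)=0$.

*The case $t^{(n)}=1$.* Now $u^{(n)}=Su^{(n-1)}\le Su^{(0)}$. Let $Z$ be the interior of $O\cap\{u^{(n)}=0\}$. It contains $B_R$, and $Z\ne O$ because $u^{(n)}\ge u^*$. Since $O$ is connected, $O\cap\partial Z$ is nonempty.

Take a point of $Z$ close to $O\cap\partial Z$, and let $B$ be the largest ball in $Z$ centered there. It touches $\partial Z$ at some $x_0\in O$. Since $x_0\notin Z$, the function $u^{(n)}$ takes positive values arbitrarily close to $x_0$. It therefore suffices to show that every $S_ku^{(n)}$ vanishes near $x_0$.

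Fix $k$, and put $v=S_ku^{(n)}$ and $v'=S_ku^{(n-1)}$. We have $0\le v\le v'\le Nu^{(n)}$, so both functions vanish on $\overline B$. Suppose that $v$ vanishes in no neighborhood of $x_0$. By Proposition 2.1(3), some ball in $\Omega_k\cap\{v>0\}$ has $x_0$ on its boundary. Let $U$ be the component of $\Omega_k\cap\{v>0\}$ containing this ball.

The function $v'-v$ is nonnegative and harmonic in $U$. It vanishes together with its gradient at $x_0$, since $v$ and $v'$ are $C^1$ and attain their minimum value $0$ there. Hopf's lemma and the strong maximum principle give $v'=v$ on $\overline U$.

We claim that $v=0$ on $\Omega\cap\partial U$. At points of $\Omega_k$, this follows from the definition of $U$. At a point $y\in\Omega\cap\partial U\cap\partial\Omega_k$, we have
$$u^{(n-1)}(y)=v'(y)=v(y)=u^{(n)}(y)=Su^{(n-1)}(y),$$
so $v(y)=0$ by (3.1).

Since $v$ is positive and subharmonic in $U$, the claim forces $\overline U$ to meet $\partial\Omega$. As $u^*>0$ near $\partial\Omega$, the set $U$ meets $\Omega^+$. On the other hand, $\partial U$ does not meet $\Omega^+$, because $v\ge u^*$. Connectedness now gives $\Omega^+\subset U\subset\Omega_k$, contrary to Assumption 3.1. This proves (3.2).

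Finally, $t^{(n+1)}\le1$ implies $u^{(n+1)}\ge Su^{(n)}$, so $u^{(n)}\ge S^nu^{(0)}$ by induction. The energy inequality holds because $S^nu^{(0)}$ is a supersolution. ∎

In the terminology of [15], the averaged condition number thus equals the plain one at every iteration. We next bound the actual rate from below.

**Proposition 3.4.** *Under Assumptions 2.2 and 3.1, every iteration as in Theorem 3.3 has $\Theta\ge1-1/\kappa$.*

*Proof.* It suffices to consider $e_n=S^nu^{(0)}-u^*$. Let $u\in K$ and $\phi\in W$ satisfy $u\ge u^*$ and $\phi\le u-u^*$. The function
$$\psi=\big((I-P_k)\phi-(S_ku-u^*)\big)_+$$
is bounded by $|(I-P_k)\phi|\in W$ and by $|P_k\phi+S_ku-u|\in H_0^1(\Omega_k)$. Hence $\psi\in W_k$. Both $(I-P_k)\phi$ and $S_ku-u^*$ are harmonic in $\Omega_k\cap\Omega^+$, so testing with $\psi$ gives $\psi=0$. Averaging over $k$, we obtain $(I-T)\phi\le Su-u^*$.

The strong maximum principle gives $e_0>0$ in $\Omega^+$. For $\phi\in C_c^\infty(\Omega^+)$, we may therefore iterate the last inequality with small multiples of $\pm\phi$ to get $|(I-T)^n\phi|\le C_\phi e_n$. If $\|\phi\|=1$, Jensen's inequality for the spectral measure yields
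$$
a((I-T)\phi,\phi)^n\le a((I-T)^n\phi,\phi)=-\int_\Omega\big((I-T)^n\phi\big)\Delta\phi\le C'_\phi\|e_n\|.
$$
By density, $a((I-T)\phi,\phi)$ can be taken arbitrarily close to $1-\mu$. The assertion follows from (2.2). ∎

**Remark 3.5.** Locking is also visible on fine meshes. Consider a discretization whose feasible functions are nonnegative and whose plain iterates converge in $L^2$ to $S^nu^{(0)}$ for each $n$. Every continuous trial point with $t=1/\rho$ has a nonzero negative part. For fixed $\rho$ and $n$, the first $n$ discrete steps are therefore plain steps on all sufficiently fine meshes.

## 4. Backtracking for the reduced linear problem

Throughout this section, $\mu<\rho\le1/4$. We equip $W$ with the equivalent inner product $(y,z)=a(Ty,z)$ and its norm $|\cdot|$. A *linear run* is a sequence $z_j=(I-t_jT)z_{j-1}$, with $t_j\in\{1,r,r^2,\dots\}$, such that
$$
((I-t_jT)z_{j-1},z_{j-1})\ge0,\qquad ((I-rT)z_{j-1},z_{j-1})\le0\ \text{ if }t_j=1. \tag{4.1}
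$$
For the energy $\frac12\|z\|^2$, these conditions say that (2.1) accepts $t_j$, and that it rejects $r$ when $t_j=1$. Ties may be broken either way.

For $b\ge4$, let $s(b)\in(2,b)$ be the root of
$$
\Big(1-\frac1s\Big)\log(s-1)=-\frac{b-s}{s}\log\Big(1-\frac sb\Big). \tag{4.2}
$$
The left side increases from $0$. The right side equals $1-\sum_{i\ge1}\frac{(s/b)^i}{i(i+1)}$ and decreases to $0$. Hence the root is unique, $s(b)<s_*$, and $s(b)=s_*-O(1/b)$, where $s_*=4.5911\ldots$ solves $(s-1)\log(s-1)=s$.

From now on, we set
$$
b=\frac{\kappa-1}{\rho\kappa-1}>r,\qquad s=s(b),\qquad p=\frac{s-1}{b-1},\qquad
\gamma_*=\max\Big\{1-\rho,\ \frac{1-\mu}{(\rho b)^{p}}\Big\}.
$$
With $\upsilon=(b-1)/\kappa$, we have $\rho b=1+\upsilon$, and so
$$
-\kappa\log\frac{1-\mu}{(\rho b)^p}=-\kappa\log(1-\mu)+(s-1)\frac{\log(1+\upsilon)}{\upsilon}<5. \tag{4.3}
$$

It is convenient to shift the spectrum to $[0,1]$. For $1\le t<\kappa$, put
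$$D(t)=\log\frac{1-\mu}{1-\mu t},\qquad\hat t=te^{D(t)},\qquad\hat T=\frac{T-\mu I}{1-\mu}.$$
Then $\hat r=b$ and
$$
I-tT=(1-\mu)e^{-D(t)}(I-\hat t\hat T). \tag{4.4}
$$
Writing $D_j=D(r^j)$ and $L=-\log(1-1/b)$, we have $\gamma_*=(1-\mu)e^{-\min\{L,\,pD_1\}}$.

**Lemma 4.1.** *There is $x_0\in(0,1/b)$ such that, for all $t=r^j<\kappa$ with $j\ge0$,*
$$|1-\hat tx|\le(1-x)^{1-D(t)/(pD_1)},\qquad x_0\le x<1.$$

*Proof.* For $j=0$ equality holds. Let $q=1/p-1=(b-s)/(s-1)$. The concave function $\log(bx-1)+q\log(1-x)$ on $(1/b,1)$ is stationary at $x=s/b$, where it vanishes by (4.2). Thus
$$|1-bx|(1-x)^q\le1\quad\text{on }[0,1],$$
which is the case $j=1$.

Taking $x=3/b$ gives $q\ge\log2/\log\frac b{b-3}$. This lower bound equals $1/2$ at $b=4$. Its derivative is at least $(\log2)/3$, because $\log\frac b{b-3}\le3/\sqrt{b(b-3)}$. Consequently,
$$q\ge\tfrac12+\tfrac15(b-4).\tag{4.5}$$

Now let $j\ge2$ and $\xi=b-r$. Since $1-\xi=(1-\mu r^2)/(1-\mu r)$, we have $0<\xi<1$. Convexity of $D$ and of $-\log(1-\cdot)$ gives
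$$
\frac{D_j}{D_1}\ge r+1>b,\qquad D_1=-\log(1-\xi/b)\le\xi L,
$$
$$
D_j-D_1\ge(j-1)(D_2-D_1)=-(j-1)\log(1-\xi)\ge\frac{(j-1)\xi}{1-\xi/2}.
$$
Put $m=(1+q)D_j/D_1-1$. As $m+1>b$, the function $\hat tx(1-x)^m$ decreases on $[1/b,1]$. Its logarithm at $x=1/b$ is
$$
(j-1)\log r+D_j-D_1-mL\le(j-1)\Big(\log r-\frac{1+q-\xi}{1-\xi/2}\Big).
$$
By (4.5), the last fraction is at least $(0.7+0.2r-0.8\xi)/(1-\xi/2)$. This expression is monotone in $\xi\in[0,1]$, and its endpoint values $0.7+0.2r$ and $0.4r-0.2$ both exceed $\log r$ for $r\ge4$.

Hence $\hat tx(1-x)^m<1$ on $[1/b,1]$, and by continuity on a slightly larger interval. The lemma follows, since $|1-\hat tx|\le\max\{1,\hat tx\}$ and only finitely many $j$ occur. ∎

**Proposition 4.2.** *For each $\gamma>\gamma_*$, there is a constant $C$ such that every linear run satisfies $\|z_n\|\le C\gamma^n\|z_0\|$.*

*Proof.* We may assume that $z_n\ne0$. Then $t_j<\kappa$ for all $j\le n$, since otherwise $I-t_jT\le0$ and (4.1) would give $z_j=0$. Let $H$ be the largest value of $\hat t$ over grid points $t<\kappa$.

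Choose $0<\beta<\min\{L,pD_1\}$ with $\gamma_1:=(1-\mu)e^{-\beta}<\gamma$. Increase $x_0<1/b$ so that $1-x_0\le e^{-\beta}$. Define
$$
\pi_j(x)=\prod_{i\le j}(1-\hat t_ix),\qquad y_j=\pi_j(\hat T)z_0,\qquad A_j=\beta j-\sum_{i\le j}D(t_i).
$$
By (4.4), $z_j=\gamma_1^je^{A_j}y_j$. Let $\nu$ be the spectral measure of $\hat T$ at $z_0$, so that $|y_j|^2=\int\pi_j^2\,d\nu$.

The first condition in (4.1) reads $\int(1-\hat t_ix)\pi_{i-1}^2\,d\nu\ge0$. For $j\ge1$, it follows that
$$
\int\frac{1-\pi_j^2}{x}\,d\nu=\sum_{i\le j}\hat t_i\int(2-\hat t_ix)\pi_{i-1}^2\,d\nu\ge\hat t_j|y_{j-1}|^2 .
$$
The polynomial $(1-\pi_j^2)/x$ is at most $2jH$ on $[0,1]$. Indeed, $\pi_j^2\ge1-2jHx$ for $x\le1/H$, and the bound $1/x$ suffices elsewhere. Since $|y_j|\le\hat t_j|y_{j-1}|$, we obtain
$$
|z_j|\le H\sqrt{2j+1}\,e^{A_j}\gamma_1^j|z_0|,\qquad j\ge0. \tag{4.6}
$$

Suppose that $t_{j+1}=1$ and $A_j>0$. Lemma 4.1 remains true with $pD_1$ replaced by $\beta$, so
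$$|\pi_j(x)|\le(1-x)^{A_j/\beta}\le e^{-A_j}\quad\text{on }[x_0,1].$$
The second condition in (4.1) then gives
$$(1/b-x_0)|y_j|^2\le\int(x-x_0)\pi_j^2\,d\nu\le e^{-2A_j}|z_0|^2.$$
Using (4.6) when $A_j\le0$, we conclude that $|z_j|\le C\sqrt{j+1}\,\gamma_1^j|z_0|$ whenever $t_{j+1}=1$.

Let $j<n$ be the last such index, or $j=0$ if there is none. All steps after $t_{j+1}$ satisfy $D(t_i)\ge D_1>\beta$, so $A_n-A_j\le\beta$. Applying (4.6) to the run starting at $z_j$ yields $|z_n|\le C(n+1)\gamma_1^n|z_0|$. Since $\gamma_1<\gamma$, this proves the claim. ∎

## 5. Acceleration by truncation

We change Algorithm 1 in one place. The local problems and the stop criterion remain the same.

> **Algorithm 2 (backtracking with truncation).** Proceed as in Algorithm 1, with the trial point
> $$v=\big(u+t(Su-u)\big)_+ .$$

The step $t=1$ is unaffected and always passes the test. By (2.1) and (2.3), $\mathcal E(u^{(n)})$ decreases to zero, and $t^{(n+1)}\le NC_0^2$ as long as $u^{(n)}\ne u^*$.

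Assumption 2.2 is in force throughout this section. The following inequality controls the cost of crossing the obstacle.

**Lemma 5.1.** *There is a constant $C$, depending on $u^*$, such that for $e\in H_0^1(\Omega)$,*
$$\int_{\Omega^+}(|e|-u^*)_+\le20\Big(\|e\|^2+\int_\Lambda|e|\Big)+C\|e\|_{L^2}^2 .$$

*Proof.* By Schauder theory, $u^*$ is smooth up to $\Gamma$ from the side of $\Omega^+$. On $\Gamma$ it vanishes with its gradient, and its second normal derivative is $1$. We may therefore choose a tubular neighborhood of $\Gamma$, with normal coordinate $x\in(-\ell,\ell)$ and Jacobian in $[1/2,2]$, such that $\{x\le0\}\subset\Lambda$ and $u^*\ge x^2/4$ for $x\ge0$.

By density, we may take $e$ smooth. On one normal segment, put $M=|e(0)|$ and $G^2=\int_{-\ell}^\ell(e')^2$. Since $|e(x)|\le M+G\sqrt x$,
$$
\int_0^\ell(|e|-u^*)_+\le\int_0^\infty\Big(M-\frac{x^2}8\Big)_++\int_0^\infty\Big(G\sqrt x-\frac{x^2}8\Big)_+\le2M^{3/2}+3G^2 .
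$$
For $x\in(-\ell,0)$, differentiation of $|e|^{3/2}$ gives
$$M^{3/2}\le|e(x)|^{3/2}+\tfrac34\int_{-\ell}^0\big((e')^2+|e|\big).$$
Averaging in $x$ and using $\ell^{-1}|e|^{3/2}\le\frac14|e|+\ell^{-2}e^2$, we get
$$M^{3/2}\le\int_{-\ell}^0\big((e')^2+|e|+\ell^{-2}e^2\big).$$
Integration over $\Gamma$ gives the required bound in the tubular neighborhood. On the rest of $\Omega^+$ we have $u^*\ge c>0$, and $(|e|-c)_+\le e^2/(4c)$. ∎

Fix a sequence $\epsilon_i\to0$ of positive numbers. For $u_i\in K$, we write $u_i\rightsquigarrow(z,\delta)$ if
$$
z_i:=\frac{u_i-u^*}{\epsilon_i}\rightharpoonup z\ \text{ in }H_0^1(\Omega),\qquad\frac{\mathcal E(u_i)}{\epsilon_i^2}\to\tfrac12\|z\|^2+\delta .
$$
By (2.2), every sequence with $\mathcal E(u_i)=O(\epsilon_i^2)$ has such a subsequence. Moreover, $\int_\Lambda|z_i|=O(\epsilon_i)$, so $z\in W$, and
$$
\delta=\lim_{i\to\infty}\Big(\tfrac12\|z_i-z\|^2+\epsilon_i^{-2}\int_\Lambda u_i\Big)\ge0. \tag{5.1}
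$$
We call $\delta$ the *defect*. The next lemma shows that $z$ evolves linearly and that the defect obeys bounds independent of $\kappa$.

**Lemma 5.2.** *Let $u_i\rightsquigarrow(z,\delta)$ and $t\ge1$. Along a subsequence, the following hold.*

1. *$S_ku_i\rightsquigarrow((I-P_k)z,\delta^{[k]})$, where $\sum_k\delta^{[k]}\le(N-1)\delta$.*
2. *$(u_i+t(Su_i-u_i))_+\rightsquigarrow((I-tT)z,\delta')$, where $\delta'\le(20t)^2\delta$. If $t=1$, then $\delta'\le(1-1/N)\delta$.*

*Proof.* If $\|v_i-u^*\|_{L^2}=O(\epsilon_i)$, Chebyshev's inequality gives
$$
|F\cap\{v_i\le0\}|=O(\epsilon_i^2)\quad\text{for every compact }F\subset\Omega^+. \tag{5.2}
$$

*Part 1.* Since $\mathcal E(S_ku_i)\le\mathcal E(u_i)$, we may assume that $S_ku_i\rightsquigarrow(z',\delta^{[k]})$. Then $z'-z\in W\cap H_0^1(\Omega_k)=W_k$. For $\phi\in C_c^\infty(\Omega_k\cap\Omega^+)$, (5.2) gives
$$a(S_ku_i-u^*,\phi)=\int_{\{S_ku_i=0\}}\phi=O(\epsilon_i^2).$$
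Thus $a(z',\phi)=0$, and $z'=(I-P_k)z$.

To estimate the defect, set $v_i=(1-\theta_k)u_i+\theta_ku^*+\epsilon_i\phi$. We have $(v_i)_-\le\epsilon_i|\phi|$. Hence $(v_i)_+$ is admissible in the problem defining $S_ku_i$, and $\int(v_i)_-=O(\epsilon_i^3)$ by (5.2). Also,
$$\frac{v_i-u^*}{\epsilon_i}=\big((1-\theta_k)z+\phi\big)+(1-\theta_k)(z_i-z),$$
where $z_i-z\to0$ weakly in $H_0^1$ and strongly in $L^2$. Using (2.2) and $(1-\theta_k)^2\le1-\theta_k$, we find
$$
\tfrac12\|z'\|^2+\delta^{[k]}\le\tfrac12\|(1-\theta_k)z+\phi\|^2+\liminf_{i}\int_\Omega(1-\theta_k)\Big(\tfrac12|\nabla(z_i-z)|^2+\epsilon_i^{-2}\chi_\Lambda u_i\Big).
$$
Let $\phi\to\theta_kz-P_kz$ in $W_k$, so that the first terms on the two sides cancel. Summing over $k$ and using (5.1) proves part 1.

*Part 2.* For $t=1$, the assertion follows from part 1 and the convexity of the expression in (5.1).

For general $t$, put $v_i=tSu_i-(t-1)u_i$. Then $\tilde z_i=(v_i-u^*)/\epsilon_i$ converges weakly to $\tilde z=(I-tT)z$. Both $u_i$ and $Su_i$ have defect at most $\delta$, so
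$$
\limsup_i\|\tilde z_i-\tilde z\|^2\le8t^2\delta,\qquad\limsup_i\epsilon_i^{-2}\int_\Lambda|v_i|\le2t\delta .
$$
Let $\phi\in C_c^\infty(\Omega^+)$. For large $i$ we have $u^*/2+\epsilon_i\phi\ge0$, and therefore
$$(v_i)_-\le\tfrac12\big(2\epsilon_i|\tilde z_i-\phi|-u^*\big)_+ .$$
Apply Lemma 5.1 with $e=2\epsilon_i(\tilde z_i-\phi)$, divide by $\epsilon_i^2$, and let first $i\to\infty$ and then $\phi\to\tilde z$ in $W$. The $L^2$ term disappears by Rellich's theorem, leaving
$$\limsup_i\epsilon_i^{-2}\int_{\Omega^+}(v_i)_-\le320t^2\delta+40t\delta .$$
By (2.2),
$$\limsup_i\epsilon_i^{-2}\mathcal E((v_i)_+)\le\tfrac12\|\tilde z\|^2+366t^2\delta .$$
Finally, $\int_\Omega(v_i)_-=O(\epsilon_i^2)$, so truncation does not change the weak limit. ∎

We can now prove the convergence theorem for Algorithm 2.

**Theorem 5.3.** *Suppose that Assumption 2.2 holds, $\rho\le1/4$, and $\kappa>\max\{1/\rho,20N\}$. For every $u^{(0)}\in K$, Algorithm 2 satisfies*
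$$
\Theta\le\max\big\{\gamma_*,\ e^{-(1+\eta)/\kappa}\big\},\qquad\eta=\frac{1/\rho-2}{4+8N\log(20/\rho)} .
$$
*In particular, $\Theta\le\gamma_*$ if $\eta\ge4$. This holds for all $\rho$ below a threshold depending only on $N$.*

*Proof.* Suppose that the bound fails, and choose $\gamma=e^{-\sigma\mu}$ strictly between the asserted bound and $\Theta$. By (4.3), $\sigma<\min\{5,1+\eta\}$.

*Passage to the limit.* Write $\zeta_n=\mathcal E(u^{(n)})$. The sequence $\zeta_n\gamma^{-2n}$ is unbounded, so it attains its running maximum at indices $n_i\to\infty$. At these indices,
$$\zeta_{n_i-J}\le\gamma^{-2J}\zeta_{n_i},\qquad0\le J\le n_i .$$
Take $\epsilon_i^2=\zeta_{n_i}\to0$. The steps take finitely many values. By a diagonal argument, we may assume that for every integer $j\le0$,
$$u^{(n_i+j)}\rightsquigarrow(z_j,\delta_j),\qquad t^{(n_i+j)}=t_j\ \text{ for large } i.$$
We may also assume that the conclusions of Lemma 5.2 hold at each of these iterates for every grid value $t$. Thus $z_j=(I-t_jT)z_{j-1}$. The numbers $h_j=\frac12\|z_j\|^2+\delta_j$ satisfy
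$$h_0=1,\qquad h_{-J}\le e^{2\sigma\mu J}.\tag{5.3}$$

*Long steps are rare.* Passing to the limit in (2.1) and using Lemma 5.2(1), we obtain
$$h_j\le h_{j-1}-t_j\Big(\tfrac12a(Tz_{j-1},z_{j-1})+\frac{\delta_{j-1}}N\Big)\le e^{-\mu t_j}h_{j-1}.$$
If $t_j=1$, Lemma 5.2(2) gives the better bound $h_j\le e^{-2\mu}h_{j-1}$. Multiplying these inequalities and using (5.3) yields
$$
\sum_{-J<j\le0}(t_j-2)_+\le2(\sigma-1)J\le2\eta J. \tag{5.4}
$$

*The defects vanish.* The function $(t-2)/(4+8N\log(20t))$ increases for $t\ge r$ and equals $\eta$ at $t=r$. Both cases of Lemma 5.2(2) therefore imply
$$\delta_j\le\exp\Big(-\frac1N+\frac{(t_j-2)_+}{4N\eta}\Big)\delta_{j-1}.$$
Fix $j\le0$ and iterate from $-J$. By (5.3) and (5.4),
$$\delta_j\le\exp\Big(-\frac{J+j}N+\frac J{2N}+10\mu J\Big).$$
Since $\kappa>20N$, the right side tends to zero as $J\to\infty$. Hence $\delta_j=0$ for all $j$.

*The limit is a linear run.* By Lemma 5.2, all local solutions and all trial points, accepted or rejected, now have zero defect. The two sides of (2.1), less $E(u^*)$ and divided by $\epsilon_i^2$, converge to
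$$\tfrac12\|(I-tT)z_{j-1}\|^2\quad\text{and}\quad\tfrac12\|z_{j-1}\|^2-\tfrac t2a(Tz_{j-1},z_{j-1}).$$
The second quantity minus the first is $\frac t2((I-tT)z_{j-1},z_{j-1})$. Since $t_j$ was accepted, and $r$ was rejected whenever $t_j=1$, we obtain (4.1).

Choose $\gamma'\in(\gamma_*,\gamma)$. Proposition 4.2 and (5.3) give
$$\sqrt2=\|z_0\|\le C(\gamma')^J\|z_{-J}\|\le\sqrt2\,C(\gamma'/\gamma)^J,$$
which is false for large $J$. This proves the bound. The last assertion of the theorem follows from (4.3). ∎

The two algorithms can now be compared on the same problem with the same initial guess.

**Corollary 5.4.** *Suppose that Assumptions 2.2 and 3.1 hold and that $\kappa\ge2N$. For every $\rho\in(0,1)$, Algorithm 1 has*
$$\Theta=1-\frac1\kappa .$$
*As $\kappa\to\infty$ with $N$ fixed, Algorithm 2 with $\rho=\kappa^{-1/2}$ has*
$$\Theta\le1-\frac{s_*}\kappa+O(\kappa^{-3/2}).$$
*With any fixed $\rho$ for which $\eta\ge4$, it has $\Theta\le1-(s(1/\rho)-o(1))/\kappa$.*

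*Proof.* Algorithm 1 is the plain method by Theorem 3.3. Applying Lemma 5.2 with $t=1$ and $\epsilon_i^2=\zeta_{n_i}$ along arbitrary subsequences gives
$$\limsup_n\frac{\zeta_{n+1}}{\zeta_n}\le\max\{(1-\mu)^2,\,1-1/N\}=(1-\mu)^2.$$
Proposition 3.4 supplies the matching lower bound.

The other statements follow from Theorem 5.3 and (4.3). For $\rho=\kappa^{-1/2}$, we have $b=\sqrt\kappa+1$ and $\upsilon=\kappa^{-1/2}$. For fixed $\rho$, we have $b\to1/\rho$ and $\upsilon\to0$. ∎

**Example 5.5.** Let $\Omega$ be the unit disk and $0<r_0<1$. For a suitable constant $g>0$, the solution vanishes on $\{|x|\le r_0\}$ and equals
$$u^*(x)=\frac{|x|^2-r_0^2}4-\frac{r_0^2}2\log\frac{|x|}{r_0}$$
elsewhere. Take $\Omega_1=\Omega\cap\{x_1<w\}$ and $\Omega_2=\Omega\cap\{x_1>-w\}$ with $0<w<r_0$. Assumptions 2.2 and 3.1 hold for $u^{(0)}=(1-c)u^*+cg$ whenever $0<c<1$ and $cg\le w^2/16$.

Here $\kappa\to\infty$ as $w\to0$. Otherwise, the decompositions $\phi=\sum_k\frac12P_kT^{-1}\phi$ would remain bounded along a sequence $w\to0$. Their weak limits would force every $\phi\in W$ to have zero trace on $\{x_1=0\}$, which is false.

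For $\rho=10^{-3}$, we have $\eta>6$ and $s(1000)>4.58$. For all sufficiently small overlaps, truncation therefore multiplies the asymptotic rate $-\log\Theta$ by more than $4.58$, without knowledge of $\kappa$. Without truncation, no feasible choice of step sizes improves on the plain method.

## 6. Conclusion

A free boundary in the common overlap can disable backtracking completely. Under Assumption 3.1, the question of the best $\rho$ raised in [15] has an unexpected answer: all values produce the plain method. The obstruction lies in the straight search path. A pointwise truncation of that path restores acceleration, with the same local solvers and the same stop criterion.

Our results concern one-level methods with exact local solvers. They do not conflict with the gains observed in [15] for a two-level method on a fixed mesh. Theorem 5.3 is an asymptotic upper bound, its threshold for $\rho$ has not been optimized, and we have not shown that it is attained for (1.1). Coarse spaces, and truncation with $\rho>1/4$, remain to be analyzed.

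## References

1. J. M. Altschuler and P. A. Parrilo, *Stepsize hedging: an alternative mechanism for accelerating gradient descent*, arXiv:2605.31386, 2026.
2. L. Badea and J. Wang, *An additive Schwarz method for variational inequalities*, Math. Comp., 69 (2000).
3. D. P. Bertsekas, *On the Goldstein–Levitin–Polyak gradient projection method*, IEEE Trans. Automat. Control, 21 (1976).
4. L. A. Caffarelli, *The regularity of free boundaries in higher dimensions*, Acta Math., 139 (1977).
5. K. Eriksson, C. Johnson, and A. Logg, *Explicit time-stepping for stiff ODEs*, SIAM J. Sci. Comput., 25 (2003).
6. X. Fernández-Real and X. Ros-Oton, *Regularity Theory for Elliptic PDE*, EMS Press, 2022.
7. C. W. Gear and I. G. Kevrekidis, *Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum*, SIAM J. Sci. Comput., 24 (2003).
8. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
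9. C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math., 27 (2009).
10. D. Kinderlehrer and L. Nirenberg, *Regularity in free boundary problems*, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 4 (1977).
11. R. Kornhuber, *Monotone multigrid methods for elliptic variational inequalities I*, Numer. Math., 69 (1994).
12. P.-L. Lions, *On the Schwarz alternating method II*, in Domain Decomposition Methods, SIAM, 1989.
13. F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976).
14. J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal., 58 (2020).
15. J. Park, *Additive Schwarz methods for convex optimization with backtracking*, Comput. Math. Appl., 113 (2022); arXiv:2110.07172.
16. J. Park and S. M. Hassanizadeh, *Parallel multilevel methods for solving the Darcy–Forchheimer model based on a nearly semicoercive formulation*, arXiv:2507.03192, 2025.
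17. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
18. S. Vaswani and R. Babanezhad, *Armijo line-search can make (stochastic) gradient descent provably faster*, arXiv:2503.00229, 2025.
19. J. Zeng and S. Zhou, *On monotone and geometric convergence of Schwarz methods for two-sided obstacle problems*, SIAM J. Numer. Anal., 35 (1998).
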